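\documentclass[conference, letterpaper, twocolumn, 10pt]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\Expt}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{A Short Proof of the Polarization of the Error and Tie Probabilities of Symmetric B-DMCs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the synthetic channels obtained by polarizing a symmetric B-DMC, Alsan showed that the error probability and the probability that the likelihood ratio equals one are submartingales which converge almost surely to the endpoints of their ranges. We give a short, self-contained proof. A single argument, taking the union and the intersection of two erasure events, bounds the evolution of both quantities, and a telescoping sum gives their convergence. Neither the likelihood ratio recursion nor the martingale convergence theorem is needed.
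\end{abstract}

\begin{IEEEkeywords}
Channel polarization, polar codes, likelihood ratios, erasures
\end{IEEEkeywords}

\section{Introduction}
Ar{\i}kan's polar codes~\cite{Arikan} achieve the symmetric capacity $I(W)$ of a binary-input discrete memoryless channel (B-DMC) $W$ by repeatedly trading two copies of a channel for a worse channel and a better one. Send independent uniform bits $X_1,X_2$ through two copies of $W$, and call the outputs $Y_1,Y_2$. The two new channels are
\begin{align*}
W^- &:\; X_1\oplus X_2 \;\longrightarrow\; (Y_1,Y_2),\\
W^+ &:\; X_2 \;\longrightarrow\; (Y_1,Y_2,X_1\oplus X_2).
\end{align*}
By the chain rule,
\begin{equation}\label{eq:chain}
I(W^-)+I(W^+)=2I(W).
\end{equation}

To follow the repeated transformations, take independent fair bits $B_1,B_2,\dots$ and let $\mathcal F_n=\sigma(B_1,\dots,B_n)$. The polarization process starts at $W_0=W$ and continues with
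\begin{equation*}
W_{n+1}=\begin{cases}W_n^- & \text{if } B_{n+1}=0,\\ W_n^+ & \text{if } B_{n+1}=1.\end{cases}
\end{equation*}
Ar{\i}kan proved that $I(W_n)$ converges almost surely (a.s.) to $0$ or $1$. For symmetric $W$, Alsan~\cite[Proposition~5]{Alsan} proved a counterpart for the likelihood ratio of $W_n$. It concerns four processes. One is the probability of a tie, that is, of a likelihood ratio equal to one. The other three are affine functions of the error probability, among them the variational distance $Q_n$ between $W_n(\cdot|0)$ and $W_n(\cdot|1)$.

The proof in~\cite{Alsan} expands the error probability of $W_n^+$ into double sums over likelihood ratios. Relations for the variational distance and the error probability were also derived in~\cite[Proposition~5.1]{Thesis}, \cite[Proposition~4]{ShuvalTal} and~\cite{Muramatsu}. The shortest route to the full result that we know from earlier work has three parts.
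\begin{enumerate}
\item[(i)] Compute how the difference $\Delta$ of the two posterior probabilities transforms. This expresses the next value of $Q_n$ as the mean of $|\Delta_1\Delta_2|$ or of $\max\{|\Delta_1|,|\Delta_2|\}$, and the second mean is then bounded.
\item[(ii)] Treat ties separately through the likelihood ratio recursion, as in~\cite{Alsan} and~\cite[Lemma~1]{Mismatch}, or as in~\cite{HassaniUrbanke,InanTelatar} for quantized decoders.
\item[(iii)] Apply the martingale convergence theorem, and identify the limits by the $L^1$ argument of~\cite[Proposition~9]{Arikan}.
\end{enumerate}

Our aim is a simpler proof of the same result. We replace (i) and (ii) by one argument, which rests on the fact that adding an independent uniform bit to any bit gives a uniform bit. We replace (iii) by the identity $(a+d)^2+(a-d)^2=2a^2+2d^2$ and the remark that the processes cannot jump downward across the interval $[\frac14,\frac12]$.

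The ingredients have precedents. That a channel contains a hidden erasure of probability $\sum_y\min_xW(y|x)$ is Doeblin's classical decomposition, known in coding as the erasure decomposition lemma~\cite[Chapter~4]{MCT}. Unions and intersections of erasures are the familiar description of polarization for the binary erasure channel~\cite{Arikan}. Telescoping second moments is the idea of Alsan and Telatar~\cite{AlsanTelatar}, who apply it to $I(W_n)$ to show that the fraction of unpolarized channels vanishes; other elementary proofs of polarization are in~\cite{GuruswamiXia,Dumer}. What we add is the common treatment of errors and ties as erasures, and the direct passage from the second moment bound to almost sure convergence.

Section~II contains the proof and two consequences, and Section~III concludes.

\section{Results}
A B-DMC $W$ is symmetric if $W(y|1)=W(\pi y|0)$ for some involution $\pi$ of its outputs. In that case $W^-$ and $W^+$ are symmetric under $(y_1,y_2)\mapsto(\pi y_1,y_2)$ and $(y_1,y_2,u)\mapsto(\pi y_1,\pi y_2,u)$, so every $W_n$ is symmetric.

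Let $L_n=W_n(Y|1)/W_n(Y|0)$, where $Y$ is the output of $W_n$ for the input $0$.\footnote{For symmetric channels this is the law generated by the all-zeros recursion of~\cite{Alsan}. To check one step, draw $Y_1,Y_2$ independently from $W(\cdot|0)$, with likelihood ratios $\ell_1,\ell_2$, and let $C$ be an independent fair bit. For the input $0$, the outputs of $W^-$ and $W^+$ are distributed as $(\pi^CY_1,\pi^CY_2)$ and $(\pi^CY_1,Y_2,C)$. For either value of $C$, their likelihood ratios are $(\ell_1+\ell_2)/(1+\ell_1\ell_2)$ and $\ell_1\ell_2$.} We write $\Prob$ for probabilities computed with the channel held fixed, whereas $\Expt$ and ``a.s.'' refer to the bits $B_n$. Following~\cite{Alsan}, put
\begin{align*}
\Prob[L_n\gneq1]&=\Prob[L_n>1]+\tfrac12\Prob[L_n=1],\\
\Prob[L_n\lneq1]&=\Prob[L_n<1]+\tfrac12\Prob[L_n=1],\\
Q_n&=\Prob[L_n<1]-\Prob[L_n>1].
\end{align*}

\subsection*{Erasures under the polar transforms}
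For any B-DMC $V$, define two numbers in $[0,1]$:
\begin{align*}
M(V)&=\sum_y\min\{V(y|0),V(y|1)\},\\
T(V)&=\sum_{y:\,V(y|0)=V(y|1)}V(y|0).
\end{align*}

\begin{proposition}\label{prop:step}
For every B-DMC $V$, and for both $e=M$ and $e=T$,
\begin{equation*}
e(V^-)\ge 2e(V)-e(V)^2,\qquad e(V^+)\ge e(V)^2.
\end{equation*}
\end{proposition}
\begin{IEEEproof}
Let $X$ be a uniform input to $V$ and $Y$ the output. Call an event $A$, which may involve additional randomness, an \emph{erasure} if $X$ is uniform given $A$ and $Y$:
\begin{equation*}
\Prob[A,X=0,Y=y]=\Prob[A,X=1,Y=y]\quad\text{for all }y.
\end{equation*}
The common value is at most $\frac12\min_xV(y|x)$, with equality if, given $(X,Y)$, we let $A$ occur with probability $\min_xV(Y|x)/V(Y|X)$. So $M(V)$ is the largest probability of an erasure. An event $\{Y\in S\}$ is an erasure exactly when $V(y|0)=V(y|1)$ on $S$. So $T(V)$ is the largest probability of an erasure determined by the output.

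Choose $A$ attaining $e(V)$, and take two independent copies $(X_i,Y_i,A_i)$. Condition on $Y_1,Y_2$ and on which of $A_1,A_2$ occur. The bits $X_1,X_2$ remain independent, and $X_i$ is uniform if $A_i$ occurs. If at least one bit is uniform, so is $X_1\oplus X_2$. If both are, then $X_2$ is uniform even given $X_1\oplus X_2$. Hence
\begin{align*}
&A_1\cup A_2 \text{ is an erasure for } V^-,\\
&A_1\cap A_2 \text{ is an erasure for } V^+.
\end{align*}
These events have probabilities $2e(V)-e(V)^2$ and $e(V)^2$, and they are determined by the outputs if $A$ is.
\end{IEEEproof}

\subsection*{Convergence of the processes}
These two inequalities alone force polarization. The proof of~\cite[Theorem~2]{InanTelatar}, for example, deduces this from the martingale convergence theorem. We argue directly.

\begin{proposition}\label{prop:conv}
Let $e_n\in[0,1]$ be $\mathcal F_n$-measurable, with
\begin{equation*}
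e_{n+1}\ge\begin{cases}2e_n-e_n^2 & \text{if } B_{n+1}=0,\\ e_n^2 & \text{if } B_{n+1}=1.\end{cases}
\end{equation*}
Then $e_n$ is a submartingale and converges a.s.\ to a limit in $\{0,1\}$.
\end{proposition}
\begin{IEEEproof}
Put $d_n=e_n(1-e_n)$. The two lower bounds are the nonnegative numbers $e_n\pm d_n$. Averaging them, and averaging their squares, gives
\begin{equation*}
\Expt[e_{n+1}\mid\mathcal F_n]\ge e_n,\qquad
\Expt[e_{n+1}^2\mid\mathcal F_n]\ge e_n^2+d_n^2.
\end{equation*}
The first inequality is the submartingale property. After taking expectations, the second telescopes to
\begin{equation}\label{eq:sum}
\Expt\Big[\sum_{n\ge0}d_n^2\Big]\le1.
\end{equation}
So the series is a.s.\ finite, and $d_n\to0$ a.s.

Fix a path on which $d_n\to0$. From some time on, $e_n$ avoids $[\frac14,\frac12]$. It cannot jump from above this interval to below it, because $e_{n+1}\ge e_n^2$. It therefore stays eventually on one side of the interval, and $e_n(1-e_n)\to0$ gives $e_n\to0$ or $e_n\to1$.
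\end{IEEEproof}

We now obtain the main result, which is~\cite[Proposition~5]{Alsan}.

\begin{proposition}\label{prop:main}
For every symmetric B-DMC $W$:
\begin{enumerate}
\item[(i)] $Q_n$ is a $[0,1]$-valued supermartingale with an a.s.\ limit in $\{0,1\}$;
\item[(ii)] $\Prob[L_n\gneq1]$ is a $[0,\frac12]$-valued submartingale with an a.s.\ limit in $\{0,\frac12\}$;
\item[(iii)] $\Prob[L_n=1]$ is a $[0,1]$-valued submartingale with an a.s.\ limit in $\{0,1\}$;
\item[(iv)] $\Prob[L_n\lneq1]$ is a $[\frac12,1]$-valued supermartingale with an a.s.\ limit in $\{\frac12,1\}$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
By Propositions~\ref{prop:step} and~\ref{prop:conv}, $M_n=M(W_n)$ and $T_n=T(W_n)$ are $[0,1]$-valued submartingales with a.s.\ limits in $\{0,1\}$. Since $T_n=\Prob[L_n=1]$, this is (iii).

In the sum defining $M_n$, the outputs with $W_n(y|0)\le W_n(y|1)$ contribute $\Prob[L_n\ge1]$. The others contribute $\Prob[L_n>1]$, as the substitution $y\mapsto\pi y$ shows. Hence
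\begin{equation*}
\Prob[L_n\gneq1]=\tfrac12M_n,\qquad \Prob[L_n\lneq1]=1-\tfrac12M_n,
\end{equation*}
and $Q_n=1-M_n$. This gives (ii), (iv) and (i).
\end{IEEEproof}

The statement in~\cite{Alsan} also assumes $\Prob[L_0>1]\le\Prob[L_0<1]$. This holds automatically, since $Q_0=1-M_0\ge0$.

\subsection*{Consequences for channel polarization}
The proof above is complete without the remaining one-step relations of~\cite[Proposition~4]{Alsan}, but they follow quickly. Write $Q(V)=1-M(V)$.

\begin{corollary}
For every B-DMC $V$, we have $Q(V^-)=Q(V)^2$ and $Q(V)\le Q(V^+)\le2Q(V)-Q(V)^2$.
\end{corollary}
\begin{IEEEproof}
The last inequality is in Proposition~\ref{prop:step}. An erasure for $V^+$ is also an erasure for the pair $(X_2,Y_2)$, so $M(V^+)\le M(V)$. For the equality we argue as in~\cite{ShuvalTal}. With $\delta(y)=V(y|0)-V(y|1)$ we have $Q(V)=\frac12\sum_y|\delta(y)|$, and the corresponding difference for $V^-$ is $\frac12\delta(y_1)\delta(y_2)$.
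\end{IEEEproof}

Symmetry served only to express $M_n$ through $L_n$. The limits $M_\infty,T_\infty\in\{0,1\}$ therefore exist a.s.\ for every B-DMC, and we recover Ar{\i}kan's theorem.

\begin{corollary}
For every B-DMC $W$, we have $I(W_n)\to1-M_\infty$ a.s., and this limit equals $1$ with probability $I(W)$.
\end{corollary}
\begin{IEEEproof}
For a channel $V$ with uniform input, the optimal decision errs with probability $M(V)/2$. Conditioning on the indicator of a largest erasure gives the lower bound, and Fano's inequality the upper bound, in
\begin{equation*}
M(V)\le H(X|Y)=1-I(V)\le h\big(M(V)/2\big).
\end{equation*}
Here $h$ is the binary entropy function in bits. The two bounds agree when $M(V)\in\{0,1\}$, so $I(W_n)\to1-M_\infty$ by continuity. By~\eqref{eq:chain} and bounded convergence, $\Expt[1-M_\infty]=I(W)$.
\end{IEEEproof}

Since $T\le M$, we also have $T_\infty\le M_\infty$. An informal discussion in~\cite{Alsan} argues that these two limits coincide. That assertion is not part of~\cite[Proposition~5]{Alsan}, and we neither use nor claim it. We also do not treat the min-sum approximation discussed there.

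\section{Conclusions}
For a symmetric B-DMC, twice the error probability is the largest probability of an erasure, and the tie probability is the largest probability of an erasure determined by the output. Both are therefore bounded below, at each polarization step, by the recursion of the binary erasure channel. That bound gives the submartingale property and the estimate~\eqref{eq:sum}, and with them all four parts of Alsan's result.

\end{document}
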